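\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathrsfs}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Simp}{\mathcal{S}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\ca}{[\mathbf{C1}]}
\newcommand{\cb}{[\mathbf{C2}]}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Which Dirichlet distributions are limits of finitely supported random walks on stochastic matrices?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
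\noindent
Let $d\ge2$. We show that the Dirichlet distribution with parameters $t_1,\dots,t_d>0$ is the law of the rows of a limit of products of i.i.d.\ $d\times d$ stochastic matrices taking finitely many values if and only if every $t_i$ equals $1$ or $2$ and at least one equals $1$. Three matrices then suffice, and two suffice only for the uniform distribution. Countably many matrices suffice if and only if $\min_i t_i\ge1$. When $\min_i t_i<1$, the least Hausdorff dimension of a set carrying the law of the matrices is $1-\min_i t_i$. As an application, we determine which Dirichlet distributions are self-affine measures.
\end{abstract}

\section{Introduction}

Let $X(1),X(2),\dots$ be independent copies of a random $d\times d$ stochastic matrix $X$, where $d\ge2$. Under a mild positivity assumption, the random walk
\begin{equation}\label{e_prod}
X(n,1):=X(n)X(n-1)\cdots X(1)
\end{equation}
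converges a.s.\ to a matrix whose rows are all equal. For $t=(t_1,\dots,t_d)\in(0,\infty)^d$, write $\K_d(t)$ for the class of laws of $X$ for which this convergence holds and the common row has the Dirichlet distribution $D_t$. We ask how many values $X$ must take in order for its law to belong to $\K_d(t)$.

Many members of $\K_d(t)$ are known. Chamayou and Letac \cite{CL}, extending a result of Van Assche \cite{VA}, found a family with independent Dirichlet rows. Sethuraman's identity \cite{Seth} gives, for every $t$, a member carried by $d$ line segments, and it was generalised by Hitczenko and Letac \cite{HL}. McKinlay \cite{M1} characterised $\K_d(t)$ by the invariance of a vector of independent gamma variables (Theorem~\ref{t_M} below). He also gave an example with limit $D_{(2,\dots,2)}$ in which one row is driven by a uniform variable and each of the other rows takes just two values. Further examples can be found in \cite{M2} for $d=2$, and in \cite{MZ} for exchange models with infinitely many sites.

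It is natural to wonder whether the last continuous variable in McKinlay's example can be dispensed with. For the uniform distribution no such variable is needed: when $d=2$, the two matrices that generate binary expansions will do (see \cite[p.~160]{Ros} and, for unequal splittings, \cite[Theorem~1]{M2}). On the other hand, finitely supported walks often have singular limits \cite{MNR}. To our knowledge, the question of which Dirichlet distributions they can produce has not been considered. The answer forms part of the following hierarchy, all of which is proved below.
\begin{center}
\begin{tabular}{l|l}
$D_t$ can be generated by & if and only if\\ \hline
countably many matrices & all $t_i\ge1$\\
finitely many matrices & all $t_i\in\{1,2\}$, and some $t_i=1$\\
three matrices & all $t_i\in\{1,2\}$, and some $t_i=1$\\
finitely many strict contractions & all $t_i\in\{1,2\}$, and at most one $t_i=2$\\
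two matrices & all $t_i=1$
\end{tabular}
\end{center}
Thus $D_{(1,2,\dots,2)}$ is generated by three matrices in every dimension, while neither $D_{(2,\dots,2)}$ nor $D_{(1,2,3)}$ is generated by any finite number. If $\min_it_i<1$, a set of matrices of Hausdorff dimension $1-\min_it_i$ is needed, and is enough.

The main step is a rigidity theorem (Theorem~\ref{t_rigid}): a finitely valued $X$ that preserves $D_t$ can do nothing but permute the coordinates with $t_i\notin\{1,2\}$. We prove it by writing the invariance as a partial fraction identity with positive coefficients, and studying the poles of that identity along the extreme rays of a polyhedral cone. Transforms of this kind were used for Dirichlet distributions in \cite{CL,HL}, and the correspondence between piecewise polynomials and rational functions with poles on hyperplanes is classical (see e.g.\ \cite{BV}).

The nearest classification results that we know concern refinable splines \cite{DFW,DW}. There all the affine maps share one linear part, whereas here they may have different linear parts, may overlap arbitrarily, and need not be contractions. The related problem of approximating a given measure by the invariant measure of an iterated function system is studied, with many references, in \cite{SSM}.

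We state the results in Section~\ref{S_res} and prove them in Section~\ref{S_proofs}. Section~\ref{S_app} applies them to random exchange models and to random nested simplices.

\section{Notation and Main Results}\label{S_res}

Throughout, $d\ge2$ and $t\in(0,\infty)^d$. Stochastic matrices have unit row sums, and act from the right on the simplex $\Simp_d$ of probability row vectors, whose vertices are $e_1,\dots,e_d$. A matrix or vector is called positive if all its entries are positive. The Dirichlet distribution $D_t$ on $\Simp_d$ has density proportional to $\prod_iy_i^{t_i-1}$. By $G_t$ we mean the law of a row vector of independent gamma variables with unit scale and shapes $t_1,\dots,t_d$. The law of $X$ is denoted by $\law(X)$.

Consider the following two conditions on a random stochastic matrix $X$.
\begin{itemize}
\item[{$\ca$}] $VX\ed V$, where $V\sim G_t$ is independent of $X$.
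\item[{$\cb$}] For some $n$, the matrix $X(n,1)$ is positive with positive probability.
\end{itemize}
Our starting point is the following result.

\begin{theorem}[{\cite[Theorems 3 and 4]{M1}}]\label{t_M}
Condition $\ca$ holds iff $YX\ed Y$ for $Y\sim D_t$ independent of $X$. One has $\law(X)\in\K_d(t)$ iff $\ca$ and $\cb$ hold. In that case $D_t$ is the only possible law of a random element $Y$ of $\Simp_d$, independent of $X$, with $YX\ed Y$.
\end{theorem}

Our first theorem settles the finitely supported case.

\begin{theorem}\label{t_finite}
\begin{itemize}
\item[\emph{(i)}] The class $\K_d(t)$ contains a finitely supported law iff
\begin{equation}\label{e_adm}
t\in\{1,2\}^d\quad\text{and}\quad t\ne(2,\dots,2).
\end{equation}
\item[\emph{(ii)}] Under \eqref{e_adm}, the least number of matrices in the support of a law in $\K_d(t)$ is two if $t=(1,\dots,1)$, and three otherwise.
\item[\emph{(iii)}] The class $\K_d(t)$ contains the law of a finitely valued matrix with independent rows iff $t=(1,\dots,1)$.
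\end{itemize}
\end{theorem}

The necessity of \eqref{e_adm} comes from a stronger statement, in which $\cb$ is not assumed. Put
\[
J(t):=\begin{cases}\{i:\ t_i\in\{1,2\}\}&\text{if some }t_i=1,\\ \varnothing&\text{otherwise.}\end{cases}
\]
We say that a matrix $A$ \emph{only permutes} a set $I$ of indices if $A_{i,j}=A_{j,i}=0$ for all $i\in I$, $j\notin I$, and there is a permutation $\sigma$ of $I$ such that $A_{i,\sigma(i)}=1$ and $t_{\sigma(i)}=t_i$ for all $i\in I$.

\begin{theorem}\label{t_rigid}
If a random stochastic matrix $X$ takes finitely many values and satisfies $\ca$, then a.s.\ $X$ only permutes the complement of $J(t)$.
\end{theorem}

For laws that are not finitely supported, we measure size by
\[
\dim\mu:=\inf\{\dim_HE:\ E\text{ is a Borel set of matrices},\ \mu(E)=1\},
\]
where $\dim_H$ is Hausdorff dimension in $\R^{d\times d}$.

\begin{theorem}\label{t_dim}
Let $a:=\min_it_i$.
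\begin{itemize}
\item[\emph{(i)}] The class $\K_d(t)$ contains a law carried by a countable set iff $a\ge1$.
\item[\emph{(ii)}] If $a<1$, then every Borel set carrying a law in $\K_d(t)$ has positive $(1-a)$-dimensional Hausdorff measure, and there is a $\mu\in\K_d(t)$ with $\dim\mu=1-a$.
\end{itemize}
\end{theorem}

\begin{remark}
The carrying sets in Theorem~\ref{t_dim} are not required to be closed. We do not determine the least dimension of the topological support.
\end{remark}

\section{Proofs}\label{S_proofs}

Let $\one$ be the column vector of ones. For a non-negative column vector $\theta$ and $V\sim G_t$ independent of $X$, we have $\ex e^{-VX\theta}=\ex\prod_i(1+(X\theta)_i)^{-t_i}$. Put $u=\one+\theta$ and use $X\one=\one$. By homogeneity, $\ca$ is equivalent to
\begin{equation}\label{e_lap}
\prod_{i=1}^du_i^{-t_i}=\ex\prod_{i=1}^d(Xu)_i^{-t_i},\qquad u\in(0,\infty)^d.
\end{equation}
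If $X$ takes finitely many values $A_k$, with probabilities $p_k>0$, then \eqref{e_lap} reads
\begin{equation}\label{e_main}
u^{-t}=\sum_kR_k(u),\qquad R_k(u):=p_k\prod_{i=1}^d(A_ku)_i^{-t_i},
\end{equation}
where $u^{-t}:=\prod_iu_i^{-t_i}$. Under $\ca$ every $A_k$ is invertible, because $G_t$ gives no mass to hyperplanes. We identify the $i$th row of $A_k$ with the linear form $(A_ku)_i$, and call $t_i$ the \emph{order} of this form in $R_k$. The order of a form $\ell$ in $R$ is written $\ord_\ell R$. It is zero if $\ell$ does not occur in $R$.

Non-integer parameters are dealt with by analytic continuation.

\begin{lemma}\label{l_int}
If \eqref{e_main} holds, then every $A_k$ only permutes $N:=\{i:\ t_i\notin\mathbb Z\}$.
\end{lemma}

\begin{proof}
Consider the finite set of forms consisting of the coordinates and the rows of all the $A_k$. Each takes the value $1$ at $\one$. Choose $v\in\R^d$ at which they take distinct non-zero values, and put $u=\one+sv$ in \eqref{e_main}, with $s$ near $0$. The functions $\ell(u)=1+s\ell(v)$ have distinct zeros in the complex $s$-plane. Fix $\ell$, and continue \eqref{e_main} analytically along a loop based at $0$ that winds once around the zero of $\ell$ and around none of the others. At $s=0$ we obtain
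\[
\exp(-2\pi\mathrm i\,\ord_\ell u^{-t})=\sum_kp_k\exp(-2\pi\mathrm i\,\ord_\ell R_k).
\]
Points of the unit circle are extreme points of the disc, so $\ord_\ell R_k-\ord_\ell u^{-t}\in\mathbb Z$ for all $k$ and $\ell$.

Hence, for each $k$, there is a permutation $\sigma$ of $N$ with $(A_ku)_i=u_{\sigma(i)}$ for $i\in N$. Letting $u_{\sigma(i)}\downarrow0$ in the inequality $R_k(u)\le u^{-t}$ gives $t_i\le t_{\sigma(i)}$. As $\sigma$ is a permutation, equality holds for all $i\in N$. We may therefore cancel these factors in \eqref{e_main}, which leaves
\[
\prod_{i\notin N}u_i^{-t_i}=\sum_kp_k\prod_{i\notin N}(A_ku)_i^{-t_i}.
\]
For $j\in N$ the left side does not depend on $u_j$. The right side would be strictly decreasing in $u_j$ if $(A_k)_{i,j}>0$ for some $k$ and some $i\notin N$. So all these entries vanish.
\end{proof}

For integer parameters we need a setting that is stable under restriction to hyperplanes. A \emph{fraction} on a real vector space of dimension $n\ge0$ is a rational function
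\[
R=c\,\ell_1^{-\tau_1}\cdots\ell_n^{-\tau_n},
\]
where $c>0$, the orders $\tau_i$ are positive integers, and $\ell_1,\dots,\ell_n$ are linearly independent linear forms, specified up to positive factors. Its \emph{type} is the multiset $\tau=[\tau_1,\dots,\tau_n]$. Removal of entries from a multiset is denoted by $\setminus$. For $n=0$, a fraction is a positive constant and has empty type.

A \emph{positive identity} is an equality between two non-empty finite sums of fractions such that, at some point of the space, all the forms occurring in it are positive. Its \emph{cone} is the convex cone generated by these forms. This cone is polyhedral and contains no line. Consequently, if a form $\lambda$ spans an extreme ray of it, then there is a point $v$ such that
\begin{equation}\label{e_expose}
\lambda(v)=0,\quad\text{and}\quad\ell(v)>0\ \text{ for all $\ell$ in the cone that are not multiples of }\lambda.
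\end{equation}

\begin{lemma}\label{l_ext}
Every positive identity $\sum_kR_k=\sum_lR'_l$ has the following properties.
\begin{itemize}
\item[\emph{(i)}] If $\lambda$ spans an extreme ray of its cone, then the largest order $j$ of $\lambda$ is the same on both sides, and
\[
\sum_{k:\,\ord_\lambda R_k=j}(\lambda^jR_k)|_{\ker\lambda}=\sum_{l:\,\ord_\lambda R'_l=j}(\lambda^jR'_l)|_{\ker\lambda}
\]
is a positive identity on $\ker\lambda$.
\item[\emph{(ii)}] The forms on either side generate the whole cone.
\item[\emph{(iii)}] If all the $R_k$ have type $\tau$ and all the $R'_l$ have type $\tau'$, then $\tau=\tau'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $j\ge1$ be the largest order of $\lambda$ in the whole identity. Multiply by $\lambda^j$ and restrict to $\ker\lambda$. Terms in which $\lambda$ has smaller order vanish. Each of the others becomes a fraction on $\ker\lambda$ whose forms are positive at the point $v$ from \eqref{e_expose}. At least one side is therefore positive at $v$, and so both are.

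(ii) By (i), every extreme ray is spanned by a form on each side.

(iii) Use induction on the dimension, the case $n=0$ being trivial. By (i) and the induction hypothesis, both types contain $j$ and $\tau\setminus[j]=\tau'\setminus[j]$.
\end{proof}

The next lemma accounts for the special role of the parameter $1$.

\begin{lemma}\label{l_plane}
Let $a,b\ge2$ be integers and $c>0$. Suppose that $c\,x^{-a}y^{-b}$ is a finite sum of fractions of type $[a,b]$ on $\R^2$ whose forms have non-negative coefficients. Then the forms of each of these fractions are $x$ and $y$.
\end{lemma}

\begin{proof}
Divide by $c$ and normalise each form to have coefficient sum $1$. We obtain \eqref{e_main} with $t=(a,b)$ and invertible stochastic matrices $A_k$, and evaluation at $(1,1)$ gives $\sum_kp_k=1$. Put $\alpha_k:=(A_k)_{2,1}$ and $L_k:=(A_k)_{1,1}-(A_k)_{2,1}$, so that $0<|L_k|\le1$. Let $f$ be the polynomial that agrees on $[0,1]$ with the beta density with parameters $(a,b)$. By Theorem~\ref{t_M},
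\begin{equation}\label{e_dens}
f(x)=\sum_k\frac{p_k}{|L_k|}\,f\Big(\frac{x-\alpha_k}{L_k}\Big)\one_{I_k}(x)
\end{equation}
for all but finitely many $x\in[0,1]$, where $I_k:=\alpha_k+L_k[0,1]\subset[0,1]$.

The polynomial $g(x):=f(x)+f(1-x)$ is non-zero and, since $a,b\ge2$, vanishes at $0$. It is symmetric about $1/2$, so its degree $r$ is even and positive. Thus
\[
\kappa:=\int_0^1f^{(r)}(x)\,dx=\frac12\int_0^1g^{(r)}(x)\,dx\ne0.
\]
Differentiate \eqref{e_dens} $r$ times away from the endpoints of the $I_k$, and integrate the resulting equality of functions over $[0,1]$. This gives $\kappa=\kappa\sum_kp_kL_k^{-r}$. As $r$ is even, all $|L_k|$ equal $1$, which means that all the $A_k$ are permutation matrices.
\end{proof}

We now come to the key lemma.

\begin{lemma}\label{l_split}
Let $\tau$ be a type with $n\ge1$ entries and largest entry $m$. Assume that either $m\ge3$, or all entries of $\tau$ equal $2$. Let $W$ be a vector space of dimension $n-1$, and let
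\begin{equation}\label{e_split}
z^{-m}G(w)=\sum_kR_k(z,w),\qquad(z,w)\in\R\times W,
\end{equation}
be a positive identity in which $G$ is a sum of fractions on $W$ and every $R_k$ has type $\tau$. Then every $R_k$ is \emph{split}, meaning that it is $z^{-m}$ times a fraction on $W$.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$.

\medskip\noindent\emph{Step 1: expansion at $z=0$.} Let $w_0$ be a point at which all the forms of $G$ are positive. By Lemma~\ref{l_ext}(ii), each form on the right of \eqref{e_split} can be written as $\ell(w)+bz$, where $b\ge0$ and either $\ell=0$ or $\ell(w_0)>0$. Put
\[
K:=\{k:\ \ord_zR_k=m\},\qquad K':=\{k:\ \ord_zR_k=m-1\}.
\]
For $k\in K$, listing the entries of $\tau\setminus[m]$ as $\tau_1,\dots,\tau_{n-1}$, write
\[
R_k=c_kz^{-m}\prod_{i=1}^{n-1}(\ell_{k,i}(w)+b_{k,i}z)^{-\tau_i},\qquad Q_k:=c_k\prod_{i=1}^{n-1}\ell_{k,i}^{-\tau_i}.
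\]
For $k\in K'$, put $Q_k:=(z^{m-1}R_k)|_{z=0}$. Since $m\ge2$, this is a fraction on $W$ of type $\tau\setminus[m-1]$. Comparing the coefficients of $z^{-m}$ and $z^{-m+1}$ in \eqref{e_split}, we find that $G=\sum_{k\in K}Q_k$ and
\begin{equation}\label{e_second}
\sum_{k\in K}\ \sum_{i:\,b_{k,i}>0}\tau_ib_{k,i}\frac{Q_k}{\ell_{k,i}}=\sum_{k\in K'}Q_k.
\end{equation}
The split fractions are those with $k\in K$ and all $b_{k,i}=0$.

Suppose that some $R_k$ is not split. Replace $G$ by $\sum_{k\in K}Q_k$ and cancel all the split fractions from both sides of \eqref{e_split}, keeping the same notation for what remains. This does not affect \eqref{e_second}. The right side of \eqref{e_split} is still positive at $(1,w_0)$, so $K$ is still non-empty, and now
\begin{equation}\label{e_nonsplit}
\text{for every $k\in K$ there is an $i$ with }b_{k,i}>0.
\end{equation}
It follows that \eqref{e_second} is a positive identity. In particular $K'\ne\varnothing$, so $m-1$ is an entry of $\tau$. By our assumption on $\tau$, we must have $m\ge3$.

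Let $C$ be the cone generated by the forms $\ell_{k,i}$ with $k\in K$. By Lemma~\ref{l_ext}(ii), the cone of the reduced identity \eqref{e_split} is $\{\ell+bz:\ \ell\in C,\ b\ge0\}$. Choose $\lambda$ spanning an extreme ray of $C$, and put
\[
j:=\max_{k\in K}\ord_\lambda Q_k\ge1,\qquad K_\lambda:=\{k\in K:\ \ord_\lambda Q_k=j\}.
\]
For $k\in K_\lambda$, the fraction $R_k$ contains the factors $z^{-m}(\lambda+\beta_kz)^{-j}$ for some $\beta_k\ge0$.

\medskip\noindent\emph{Step 2: $\beta_k=0$ for all $k\in K_\lambda$.} Suppose otherwise. Then $\lambda$ occurs in \eqref{e_second}, and it spans an extreme ray of the cone of that identity, because this cone lies in $C$. The largest order of $\lambda$ on the left of \eqref{e_second} is $j+1$. It is attained exactly by the terms $j\beta_kQ_k/\lambda$ with $k\in K_\lambda$ and $\beta_k>0$. Lemma~\ref{l_ext}(i) now yields a positive identity with fractions of type $\tau\setminus[m,j]$ on the left and of type $\tau\setminus[m-1,j+1]$ on the right. By Lemma~\ref{l_ext}(iii), $[m,j]=[m-1,j+1]$, and so
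\[
j=m-1.
\]

Choose $v\in W$ satisfying \eqref{e_expose} for the cone $C$, and $v'\in W$ with $\lambda(v')=1$. For $x,y>0$, substitute
\[
z=\varepsilon x,\qquad w=v+\varepsilon yv'
\]
in \eqref{e_split}, multiply by $\varepsilon^{2m-1}$, and let $\varepsilon\downarrow0$. The left side tends to $c\,x^{-m}y^{-(m-1)}$ with $c>0$. On the right, a form $bz+b'\lambda$ with $b,b'\ge0$ becomes $\varepsilon(bx+b'y)$, and every other form has a positive limit that does not depend on $(x,y)$.

By linear independence, each $R_k$ has at most two forms of the first kind. The sum of their orders is at most $2m-1$, since all the terms are positive for small $\varepsilon$ and their sum stays bounded. If it is less than $2m-1$, the term tends to zero. If it equals $2m-1$, then there are two such forms, with orders $m$ and $m-1$, because no order exceeds $m$. The term then tends to a fraction of type $[m,m-1]$ in $(x,y)$ whose forms have non-negative coefficients.

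Since $m-1\ge2$, Lemma~\ref{l_plane} applies to the limiting identity. The limit of the term with index $k\in K_\lambda$ has forms $x$ and $y+\beta_kx$. Hence $\beta_k=0$ for all $k\in K_\lambda$, contrary to our supposition.

\medskip\noindent\emph{Step 3: induction.} The form $\lambda$ also spans an extreme ray of the cone of \eqref{e_split}, and its largest order on the left is $j$. Lemma~\ref{l_ext}(i) gives the positive identity
\[
z^{-m}\sum_{k\in K_\lambda}(\lambda^jQ_k)|_{\ker\lambda}=\sum_{k:\,\ord_\lambda R_k=j}(\lambda^jR_k)|_{\R\times\ker\lambda},
\]
where $\ker\lambda\subset W$. The fractions on the right have type $\tau\setminus[j]$. As $\tau$ contains $[m,j]$, the largest entry of this type is still $m\ge3$, so they are all split by the induction hypothesis. By Step 2, every $k\in K_\lambda$ occurs on the right. Restriction to $\R\times\ker\lambda$ does not change the coefficient of $z$ in any form. Therefore, for $k\in K_\lambda$, we have $b_{k,i}=0$ whenever $\ell_{k,i}$ is not a multiple of $\lambda$. Together with $\beta_k=0$, this contradicts \eqref{e_nonsplit}.
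\end{proof}

\begin{proof}[Proof of Theorem \ref{t_rigid}]
By Lemma~\ref{l_int}, every $A_k$ only permutes the indices with non-integer $t_i$. Deleting these rows and columns leaves stochastic matrices that satisfy \eqref{e_main} for the remaining parameters, if there are any. This is a positive identity. Let $m$ be the largest remaining parameter, and suppose that $m\ge3$ or that all remaining parameters equal $2$. Apply Lemma~\ref{l_split} with $z=u_j$, for each $j$ with $t_j=m$. It shows that $u_j$ is a form of order $m$ in every $R_k$, and that no other form of $R_k$ involves $u_j$. So every $A_k$ only permutes $\{i:\ t_i=m\}$. Delete these indices and repeat. The procedure stops when the set of remaining indices is $J(t)$.
\end{proof}

We will use the following observation several times.
\begin{itemize}
\item[$(*)$] Condition $\cb$ fails if there is a non-empty set $I$ such that, a.s., every row of $X$ with index in $I$ belongs to $\{e_j:\ j\in I\}$.
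\end{itemize}
Indeed, this property of matrices is preserved by multiplication, and $d\ge2$.

\begin{proof}[Proof of Theorem \ref{t_finite}]
(i) If \eqref{e_adm} fails, then the complement of $J(t)$ is non-empty. By Theorem~\ref{t_rigid} and $(*)$, no finitely valued $X$ satisfies both $\ca$ and $\cb$.

Conversely, assume \eqref{e_adm}. Relabel the indices so that $t_1=1$ and $t_2=\max_it_i$. Let $H_1,H_2,H_3$ be the matrices obtained from the identity matrix by replacing its upper left $2\times2$ block with
\[
\begin{pmatrix}\frac12&\frac12\\[2pt]0&1\end{pmatrix},\qquad
\begin{pmatrix}1&0\\[2pt]\frac12&\frac12\end{pmatrix},\qquad
\begin{pmatrix}0&1\\[2pt]\frac12&\frac12\end{pmatrix},
\]
respectively. For $k=1,2$, let $\Pi_k$ be the matrix of the permutation that cycles the indices with $t_i=k$ in increasing order and fixes the others. Let $X$ take the values
\[
A_1:=\Pi_1H_1,\qquad A_2:=\Pi_2H_2,\qquad A_3:=H_3
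\]
with probabilities $(\frac12,\frac12,0)$ if $t_2=1$, and $(\frac12,\frac14,\frac14)$ if $t_2=2$. Permuting rows of equal order does not change a fraction. So, with $w:=(u_1+u_2)/2$, relation \eqref{e_main} reduces in the two cases to the elementary identities
\[
\frac1{u_1u_2}=\frac1{2wu_2}+\frac1{2u_1w},\qquad
\frac1{u_1u_2^2}=\frac1{2wu_2^2}+\frac1{4u_1w^2}+\frac1{4u_2w^2}.
\]
(They express the familiar midpoint subdivision of constant and linear Bernstein polynomials.) Thus $\ca$ holds.

To check $\cb$, let $\mathcal H$ be the set of non-negative matrices that are bounded entrywise by a multiple of some product of the matrices $A_1$ and $A_2$. It is a semigroup. It contains $\Pi_1$ and $\Pi_2$, because $\Pi_k\le2A_k$, and hence the finite group $\Gamma$ that they generate. It therefore contains $H_k=\Pi_k^{-1}A_k$ for $k=1,2$, and all their conjugates by elements of $\Gamma$. Let $M\in\mathcal H$ be the product of these conjugates, in any order. Each factor has a positive diagonal, so $M$ has a positive entry wherever one of the factors does. If $t_2=1$, this includes the entries $(i,i+1)$, with indices modulo $d$. If $t_2=2$, it includes all entries $(i,j)$ with $t_i\ne t_j$. In both cases $M$ is irreducible with a positive diagonal, so $M^{d-1}\in\mathcal H$ is positive. This proves $\cb$.

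(ii) The upper bounds were obtained in (i). If $X$ is constant, then \eqref{e_main} forces it to be a permutation matrix, and $\cb$ fails. Now suppose that $X$ takes two values and $\law(X)\in\K_d(t)$, so that $u^{-t}=R_1+R_2$. A form that is not a coordinate has the same order in $R_1$ and $R_2$, as otherwise the sum would have a pole along its kernel. Hence $R_k=p_ku^{-s_k}/P$, where $s_1,s_2$ are non-negative integer vectors and $P$ is a product of $n\ge0$ non-coordinate forms, counted with multiplicity. We obtain
\[
P=p_1u^{t-s_1}+p_2u^{t-s_2}.
\]
Multiplying a non-zero polynomial with non-negative coefficients by a non-negative form that involves two or more variables strictly increases its number of monomials. So $P$ has at least $n+1$ monomials, and $n\le1$.

If $n=0$, both matrices are permutation matrices, which contradicts $\cb$. Thus $n=1$, and $u^{t-s_k}=u_{i_k}$ for some indices $i_1,i_2$. The fraction $R_k=p_ku^{-t}u_{i_k}/P$ has only $d$ forms, so $t_{i_k}=1$. Its forms of order $2$ are therefore the coordinates $u_j$ with $t_j=2$. By $(*)$, there are no such $j$.

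(iii) Let $X$ be finitely valued with independent rows, and let $\law(X)\in\K_d(t)$. By (i), $t\in\{1,2\}^d$. Relation \eqref{e_lap} becomes
\begin{equation}\label{e_indep}
u^{-t}=\prod_{i=1}^dF_i(u),\qquad F_i(u):=\ex(Xu)_i^{-t_i}.
\end{equation}
Suppose that $t_i=2$, and that row $i$ takes the distinct values $\ell_1,\dots,\ell_n$ with positive probabilities $\pi_1,\dots,\pi_n$. Then $F_i=P/\prod_l\ell_l^2$, where $P:=\sum_l\pi_l\prod_{l'\ne l}\ell_{l'}^2$ has degree $2n-2$. Clearing denominators in \eqref{e_indep} shows that $P$ divides a product of real linear forms. If $n\ge2$, it must then vanish on a real hyperplane. But at every real zero of $P$ at least two of the $\ell_l$ vanish, and finitely many subspaces of codimension two cannot cover a hyperplane. So every row with $t_i=2$ is deterministic.

By Lemma~\ref{l_ext}(i), each coordinate $u_j$ with $t_j=2$ has order $2$ in some $R_k$, and so is one of these deterministic rows. By counting, these coordinates account for all such rows. Now $(*)$ shows that $t=(1,\dots,1)$.

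Conversely, let $t=(1,\dots,1)$. With indices modulo $d$, define the forms
\[
q_i(u):=\frac1{1-2^{-d}}\sum_{k=1}^d2^{-k}u_{i-k}.
\]
They have positive coefficients summing to $1$, and $q_i+u_i=2q_{i+1}$. Let the rows of $X$ be independent, row $i$ being $u_i$ or $q_i$ with probability $1/2$ each. Then
\[
F_i=\frac12\Big(\frac1{u_i}+\frac1{q_i}\Big)=\frac1{u_i}\cdot\frac{q_{i+1}}{q_i},
\]
and the product telescopes to give \eqref{e_indep}. So $\ca$ holds. So does $\cb$, since $X$ is positive with probability $2^{-d}$.
\end{proof}

The constructions for Theorem~\ref{t_dim} rest on the case $d=2$.

\begin{lemma}\label{l_two}
Let $t\in(0,\infty)^2$ and $a:=\min(t_1,t_2)$. There is an a.s.\ positive random $2\times2$ stochastic matrix satisfying $\ca$ whose law is carried by a countable set if $a\ge1$, and by a Borel set of Hausdorff dimension at most $1-a$ if $a<1$.
\end{lemma}

\begin{proof}
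Let $\eta$ have the beta density $f$ with parameters $(t_1,t_2)$, extended by zero outside $(0,1)$. We first choose a random variable $\zeta\in[0,1]$, independent of $\eta$, such that $(\eta+\zeta)/2$ has a bounded density $h$ with finitely many discontinuities. If $a\ge1$, take $\zeta=0$.

If $a<1$, put $s:=1-a\in(0,1)$. The increments of $sn+2\log_2n$ eventually lie in $(0,1)$, so there is a set $T$ of positive integers with
\[
T_n:=|T\cap[1,n]|=sn+2\log_2n+O(1).
\]
Let $\zeta:=\sum_{n\in T}\xi_n2^{-n}$, where the $\xi_n$ are independent and uniform on $\{0,1\}$. The compact set of possible values of $\zeta$ is covered by $2^{T_n}$ intervals of length $2^{-n}$, so it has dimension at most $s$. Also $\pr(|x-\zeta|\le2^{-n})\le4\cdot2^{-T_n}$ for every $x$. Hence
\[
\sup_x\ex\big[|x-\zeta|^{-s};\ |x-\zeta|\le2^{-n}\big]\le4\sum_{k\ge n}2^{s(k+1)-T_k}=O\Big(\sum_{k\ge n}k^{-2}\Big)\to0.
\]
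Now $f$ is continuous off $\{0,1\}$ and is bounded by a multiple of $|x|^{-s}+|x-1|^{-s}$. Cutting $f$ off continuously near $0$ and $1$, we see that the density $x\mapsto\ex f(x-\zeta)$ of $\eta+\zeta$ is a uniform limit of continuous functions. It has compact support, so $h$ is as required.

Next we exhaust $f$ by affine copies of $h$. Put $M:=\sup h$. Let $g\ge0$ be an integrable function on $(0,1)$ with finitely many discontinuities. There are finitely many disjoint intervals $[\alpha_l,\alpha_l+L_l]\subset(0,1)$ and constants $c_l\ge0$ such that $g\ge c_l$ on the $l$th interval and $\sum_lc_lL_l\ge\frac12\int g$. The function
\[
g(x)-\sum_l\frac{c_l}M\,h\Big(\frac{x-\alpha_l}{L_l}\Big)
\]
is non-negative, has finitely many discontinuities, and has integral at most $(1-\frac1{2M})\int g$. Iterating from $g=f$, we obtain a countable expansion
\[
f(x)=\sum_k\frac{p_k}{L_k}\,h\Big(\frac{x-\alpha_k}{L_k}\Big)\quad\text{a.e.},
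\]
in which $p_k\ge0$, $\sum_kp_k=1$ and $[\alpha_k,\alpha_k+L_k]\subset(0,1)$.

Let $(\alpha,L)$ equal $(\alpha_k,L_k)$ with probability $p_k$, independently of $(\eta,\zeta)$. Define a stochastic matrix $X$ by
\[
X_{1,1}:=\alpha+L(1+\zeta)/2,\qquad X_{2,1}:=\alpha+L\zeta/2.
\]
It is positive. The first coordinate of $(\eta,1-\eta)X$ is $\alpha+L(\eta+\zeta)/2$, which has density $f$, so $\ca$ holds by Theorem~\ref{t_M}. Finally, $X$ lies in a countable union of affine images of the set of values of $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_dim}]
\emph{Existence.} Choose $i$ uniformly from $\{1,\dots,d-1\}$. Let $X$ act on coordinates $i,i+1$ by the matrix of Lemma~\ref{l_two} for the parameters $(t_i,t_{i+1})$, and let it fix the other coordinates. Condition $\ca$ holds because the components of $V$ are independent. A product in which every $i$ is used has positive entries on the three central diagonals, and a product of $d-1$ such matrices is positive. So $\cb$ holds too. The law of $X$ is carried by a countable set if $a\ge1$, and has dimension at most $1-a$ if $a<1$.

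\emph{Lower bound.} It remains to prove the first assertion of (ii), which also gives the necessity in (i). Let $a<1$ and $\mu=\law(X)\in\K_d(t)$. Put $I:=\{i:\ t_i=a\}$, and let $E_i$ be the set of stochastic matrices in which every column has a positive entry outside row $i$. We claim that $\mu(E_i)>0$ for some $i\in I$.

Let $\Omega_{i,j}$ be the event that column $j$ of $X$ vanishes outside row $i$. On this event $(VX)_j\le V_i$, so by $\ca$,
\[
\pr(V_j\le\varepsilon)\ge\pr(\Omega_{i,j})\,\pr(V_i\le\varepsilon).
\]
If $i\in I$ and $\pr(\Omega_{i,j})>0$, letting $\varepsilon\downarrow0$ gives $t_j\le a$, that is, $j\in I$. Suppose that the claim is false. Then a.s., for every $i\in I$, the event $\Omega_{i,j}$ occurs for some $j\in I$. Different $i$ require different $j$, because $VX$ is a.s.\ positive and so $X$ has no zero column. Thus a.s.\ every column of $X$ with index in $I$ has exactly one non-zero entry, and that entry lies in a row with index in $I$. This property is preserved by multiplication, which contradicts $\cb$ and proves the claim.

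Fix $i\in I$ with $\mu(E_i)>0$, and fix $A\in E_i$. The set
\[
F:=\{yA:\ y\in\Simp_d,\ y_i=0,\ y_k\ge1/(2d)\text{ for }k\ne i\}
\]
is compact and convex, has dimension at most $d-2$, and lies in the relative interior of $\Simp_d$. The density of $D_t$ is bounded near $F$, so the $r$-neighbourhood of $F$ has $D_t$-measure $O(r)$ as $r\downarrow0$. Let $Y\sim D_t$ be independent of $X$. For small $r$, the event
\[
\{Y_i\le r,\ Y_k\ge1/(2d)\text{ for }k\ne i\}
\]
has probability at least $cr^a$, where $c>0$. If it occurs and $X$ lies in the ball $B(A,r)$, then $YX$ is within distance $O(r)$ of $F$. Since $YX\sim D_t$, we get $cr^a\mu(B(A,r))=O(r)$. Therefore
\[
\limsup_{r\downarrow0}\frac{\mu(B(A,r))}{r^{1-a}}<\infty\qquad\text{for every }A\in E_i.
\]
If a Borel set $E$ carries $\mu$, then this upper limit is bounded by a constant on some Borel subset of $E\cap E_i$ of positive $\mu$-measure. By the mass distribution principle \cite[Proposition~4.9]{Fal}, any such subset has positive $(1-a)$-dimensional Hausdorff measure.
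\end{proof}

\section{Examples and Applications}\label{S_app}

\subsection{Random exchange models}

A unit mass is shared among $d$ bins and is redistributed at time $n$ by the matrix $X(n)$. The contents of the bins form the Markov chain
\begin{equation}\label{e_chain}
q(n)=q(n-1)X(n)
\end{equation}
on $\Simp_d$; see \cite[Section 4.1]{M1}. Theorem~\ref{t_rigid} provides conservation laws for this chain when there are only finitely many exchange rules.

\begin{corollary}\label{c_ex}
There is a finitely valued $X$ for which $D_t$ is the unique stationary distribution of \eqref{e_chain} iff \eqref{e_adm} holds.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems~\ref{t_M} and~\ref{t_finite}. Suppose that \eqref{e_adm} fails, that $X$ is finitely valued, and that $D_t$ is stationary. By Theorems~\ref{t_M} and~\ref{t_rigid}, the quantity $\max_{i\notin J(t)}q_i(n)$ does not depend on $n$. It is not a.s.\ constant under $D_t$, so conditioning it to lie in a suitable interval produces another stationary distribution.
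\end{proof}

\begin{example}
Both exchange models written out in \cite[Section 4.1]{M1} have stationary distribution $D_{(2,\dots,2)}$. By Theorem~\ref{t_dim} and Corollary~\ref{c_ex}, it is also the unique stationary distribution of a model with countably many rules, but of no model with finitely many. Changing one parameter to $1$ removes the obstruction. For $d=3$, the construction in Theorem~\ref{t_finite} gives the matrices
\[
\begin{pmatrix}\frac12&\frac12&0\\[2pt]0&1&0\\[2pt]0&0&1\end{pmatrix},\qquad
\begin{pmatrix}1&0&0\\[2pt]0&0&1\\[2pt]\frac12&\frac12&0\end{pmatrix},\qquad
\begin{pmatrix}0&1&0\\[2pt]\frac12&\frac12&0\\[2pt]0&0&1\end{pmatrix}.
\]
When they are used with probabilities $\frac12,\frac14,\frac14$, the unique stationary distribution is $D_{(1,2,2)}$, whose density is proportional to $y_2y_3$.
\end{example}

\subsection{Random nested simplices}

The rows of $X(n,1)$ span a decreasing sequence of simplices. If $\law(X)\in\K_d(t)$, they shrink a.s.\ to a point with distribution $D_t$; see \cite{LS} and \cite[Section 4.2]{M1}. One may ask for more, namely that they shrink at a deterministic geometric rate. Following \cite{Hut}, call a probability measure $\nu$ on $\Simp_d$ \emph{self-affine} if
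\[
\nu=\sum_kp_k\,\nu\circ\phi_k^{-1}
\]
for finitely many weights $p_k>0$ and affine self-maps $\phi_k$ of the affine hull of $\Simp_d$, all of which are strict contractions for one norm. No separation condition is imposed.

\begin{theorem}\label{t_sa}
The distribution $D_t$ is self-affine iff $t=(1,\dots,1)$ or $t$ is a permutation of $(2,1,\dots,1)$.
\end{theorem}

\begin{proof}
Suppose that $D_t$ is self-affine. Each $\phi_k$ maps the support $\Simp_d$ into itself, so $\phi_k(y)=yA_k$ for a stochastic matrix $A_k$. Let $X=A_k$ with probability $p_k$. Then $\ca$ holds by Theorem~\ref{t_M}. The images of $\Simp_d$ under the $n$-fold compositions of the $\phi_k$ cover $\Simp_d$, and their diameters tend to zero uniformly. For large $n$, an image containing the barycentre lies in the relative interior, which gives $\cb$. By Theorem~\ref{t_finite}, $t\in\{1,2\}^d$.

Suppose that $I:=\{i:\ t_i=2\}$ has $r\ge2$ elements. In \eqref{e_main}, put $u_j=\varepsilon x_j$ for $j\in I$ and $u_j=1$ for $j\notin I$. Multiply by $\varepsilon^{2r}$ and let $\varepsilon\downarrow0$. At most $r$ rows of $A_k$ are supported in $I$, and each has order at most $2$. The other rows have positive limits. So the terms that survive are exactly those for which all rows with index in $I$ are supported in $I$, and they express $\prod_{j\in I}x_j^{-2}$ as a sum of fractions of type $[2,\dots,2]$. Lemma~\ref{l_split}, applied with $z=x_j$ for each $j\in I$, shows that the forms of these fractions are the coordinates. Hence some $\phi_k$ permutes the vertices $e_j$, $j\in I$. A strict contraction cannot permute a finite set with more than one point, so $r\le1$.

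Conversely, triangulate $\Simp_d$ so finely that every affine bijection of $\Simp_d$ onto a simplex $S$ of the triangulation is a strict Euclidean contraction. The uniform distribution is a mixture of the uniform distributions on these simplices, and so is self-affine. For $t=(2,1,\dots,1)$, the density is proportional to $y_1$. On $S$ we have $y_1=\sum_vv_1b_v(y)$, where $v$ runs over the vertices of $S$ and the $b_v$ are the barycentric coordinates. The function $b_v\one_S$ is proportional to the density of the image of $D_t$ under any affine bijection $\Simp_d\to S$ that takes $e_1$ to $v$. As $v_1\ge0$, summing over $v$ and $S$ gives the required mixture.
\end{proof}

\begin{example}
Take $d=2$. By Theorem~\ref{t_sa}, the only beta distributions that are self-similar measures are those with densities $1$, $2x$ and $2(1-x)$. By Theorem~\ref{t_dim}, a beta distribution is the limit of a nested interval scheme \eqref{e_prod} with countably many matrices exactly when its density is bounded. For the arcsine distribution, the least possible value of $\dim\law(X)$ is $1/2$.
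\end{example}

\begin{thebibliography}{99}

\bibitem{BV} Brion, M. and Vergne, M. (1999). Arrangement of hyperplanes I: Rational functions and Jeffrey--Kirwan residue. \emph{Ann. Sci. \'Ecole Norm. Sup.} \textbf{32}, 715--741.

\bibitem{CL} Chamayou, J.-F. and Letac, G. (1994). A transient random walk on stochastic matrices with Dirichlet distributions. \emph{Ann. Probab.} \textbf{22}, 424--430.

\bibitem{DFW} Dai, X.-R., Feng, D.-J. and Wang, Y. (2006). Classification of refinable splines. \emph{Constr. Approx.} \textbf{24}, 187--200.

\bibitem{DW} Dai, X.-R. and Wang, Y. (2010). Classification of refinable splines in $\R^d$. \emph{Constr. Approx.} \textbf{31}, 343--358.

\bibitem{Fal} Falconer, K. (2003). \emph{Fractal Geometry: Mathematical Foundations and Applications}, 2nd edn. Wiley, Chichester.

\bibitem{HL} Hitczenko, P. and Letac, G. (2014). Dirichlet and quasi-Bernoulli laws for perpetuities. \emph{J. Appl. Probab.} \textbf{51}, 400--416.

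\bibitem{Hut} Hutchinson, J. E. (1981). Fractals and self-similarity. \emph{Indiana Univ. Math. J.} \textbf{30}, 713--747.

\bibitem{LS} Letac, G. and Scarsini, M. (1998). Random nested tetrahedra. \emph{Adv. Appl. Probab.} \textbf{30}, 619--627.

\bibitem{M1} McKinlay, S. (2012). A characterisation of transient random walks on stochastic matrices with Dirichlet distributed limits. arXiv:1212.4975.

\bibitem{M2} McKinlay, S. (2015). On beta distributed limits of iterated linear random functions. arXiv:1508.00600.

\bibitem{MNR} Mukherjea, A., Nakassis, A. and Ratti, J. S. (1999). On the distribution of the limit of products of i.i.d.\ $2\times2$ random stochastic matrices. \emph{J. Theoret. Probab.} \textbf{12}.

\bibitem{MZ} Muratov, A. and Zuyev, S. (2013). Neighbour-dependent point shifts and random exchange models: invariance and attractors. arXiv:1308.3351.

\bibitem{Ros} Rosenblatt, M. (1971). \emph{Markov Processes: Structure and Asymptotic Behavior}. Springer, New York.

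\bibitem{Seth} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} \textbf{4}, 639--650.

\bibitem{SSM} Shafiei, A., Shorten, R. and Mare\v{c}ek, J. (2026). Shaping of invariant measures of iterated function systems. arXiv:2610.34172.

\bibitem{VA} Van Assche, W. (1986). Products of $2\times2$ stochastic matrices with random entries. \emph{J. Appl. Probab.} \textbf{23}, 1019--1024.

\end{thebibliography}

\end{document}
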